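\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}
\def\be{\begin{equation}}\def\ee{\end{equation}}
\def\var{\operatorname{var}}\def\cov{\operatorname{cov}}
\def\dist{\operatorname{dist}}

\title{The onset of bursting in sparse random networks of noisy cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise can destroy the slow rhythm of a cell, and gap junctions can restore it.
We study this effect with the noise intensity, the coupling strength and the
number of neighbors all fixed. Each cell has a noisy voltage, confined to a
bounded interval, and its own slow linear recovery variable. Only the voltages
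are coupled. Bursting here means a regular collective alternation of silent and
active phases; individual spikes are not modeled.

On random regular graphs the slow dynamics is governed by one nonlinear
integral equation. Suppose that its extremal branches form a hysteresis loop
with nondegenerate folds and that the slow flow goes around this loop. Then,
for a sufficiently slow recovery variable, a network of $n$ cells with equal
initial recovery variables below the loop follows it for a time $e^{cn}$. On
the infinite regular tree it does so forever. If the equation always has a
unique solution, and this solution is linearly stable, the mean voltage settles
to a constant. For symmetric cubic cells with small fixed noise $\sigma$ and
coupling of order $\sigma^2$, this gives a sharp threshold
$g_c\sim\frac{\sigma^2}{4}\ln\frac{d}{d-2}$ in degree $d\ge3$. A ring of degree
four does not burst in this limit at any coupling strength.
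\end{abstract}

\section{Introduction}

Pancreatic $\beta$-cells alternate regularly between silent and active phases
inside an islet, although isolated cells behave erratically. Sherman, Rinzel
and Keizer \cite{SRK,SR} proposed that noise destroys the rhythm of a single
cell and that electrical coupling restores it. Their hypothesis raises
quantitative questions. How strong must the coupling be? What rhythm does the
network produce, and for how long? How do the answers depend on the wiring?

Medvedev and Zhuravytska \cite{MZ} reduced the fast subsystem of such a network
to a randomly perturbed gradient system with one variable per cell. They showed
that strong coupling multiplies the exponent of the escape time by the number
$n$ of cells. They also observed numerically that a random graph of degree four
bursts much more regularly than a symmetric graph of the same degree. Their
escape estimate concerns vanishing noise. On graphs of bounded degree its
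hypothesis requires a coupling strength of order at least $n$. It also treats
the slow variables as frozen and equal. Related results on strong coupling are
in \cite{BFG,TSP}.

In this paper, noise, coupling and degree are fixed, and every cell has its own
slow variable. Neighboring voltages are then neither equal nor independent, so
the network cannot be replaced by one cell with weaker noise. We show that on a
random regular graph it nevertheless has an exact slow dynamics, which can be
read from the bifurcation diagram of the integral equation (\ref{tree}).
Theorem~\ref{burst} gives bursting for exponentially long times when the diagram
has a nondegenerate hysteresis loop around which the slow flow travels.
Theorem~\ref{rest} excludes bursting when the diagram is a single stable branch,
and also on the ring. Theorem~\ref{cubic} checks these conditions for cubic
cells with small fixed noise and coupling of order $\sigma^2$, and locates the
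transition.

Collective oscillations of noisy units have been established for all-to-all
coupling, for instance by Dai Pra, Fischer and Regoli \cite{DFR} and by Lu\c con
and Poquet \cite{LP}. Cerf, Dai Pra, Formentin and Tovazzi \cite{CDFT} treat a
ring whose noise vanishes as its size grows. Ising networks with a global
feedback are studied numerically and by approximate methods in \cite{PTLD}. We
know of no earlier proof of a sharp coupling threshold for collective
oscillations of diffusively coupled cells at fixed noise and bounded degree.

Several of our tools come from equilibrium theory. Equation (\ref{tree}) is the
recursion for Markov chains on trees \cite{Za,Ge}, studied for diffusions by
Lacker and Zhang \cite{LZ}. Tree recursions describe hysteresis at zero
temperature in \cite{DSS}. Metastability and constrained free energies of the
Ising model on random regular graphs are studied in \cite{CHK,GPY}. The
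additional difficulty here is feedback. The slow variables form a random
environment that the network creates itself. This environment could amplify
differences between cells, or arrest a jump halfway. Lemmas~\ref{sync} and
\ref{fold} exclude these two possibilities and are the main new steps.

Section~\ref{model} describes the model, and Section~\ref{results} states the
results. Section~\ref{fast} treats the fast subsystem and the folds.
Section~\ref{slow} shows that the slow variables stay together.
Section~\ref{denoise} bounds escape times. The theorems are proved in
Section~\ref{proofs} and Appendix~A, and discussed in Section~\ref{discuss}.

\section{The model}\label{model}

\subsection{The cells and the coupled network}

The voltage takes values in a compact interval $I=[v_{\min},v_{\max}]$, whose
ends play the role of reversal potentials. Let $f\in C^1(I)$ be the intrinsic
current. On a graph with $n$ vertices consider
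\begin{align}
dv_i&=\Big(f(v_i)+y_i+g\sum_{j\sim i}(v_j-v_i)\Big)dt+\sigma\,dW_i,\label{v}\\
\dot y_i&=\epsilon\,(a-v_i-by_i).\label{y}
\end{align}
The $W_i$ are independent Brownian motions, $v_i$ is reflected at the ends of
$I$, $a\in\R$, and $g,\sigma,b>0$. The $y_i$ remain in a fixed bounded interval
containing their initial values. The slow time is $\tau=\epsilon t$.

Let $V$ and $Y$ be the averages of $v_i$ and $y_i$ over the cells. Let $Q$ be
the empirical variance of the $y_i$, and $\Xi$ the empirical covariance of $y_i$
and $v_i$. Then
\be\label{moments}
\frac{dY}{d\tau}=a-V-bY,\qquad \frac{dQ}{d\tau}=-2\Xi-2bQ .
\ee
With $F'=f$, put
$$
\beta=\frac{2g}{\sigma^2},\qquad K(v,w)=e^{-\beta(v-w)^2/2},\qquad
\rho_y(dv)=e^{2(F(v)+yv)/\sigma^2}dv .
$$
For frozen $y$, the fast subsystem (\ref{v}) is reversible with respect to the
Gibbs measure
\be\label{gibbs}
\mu(dv)\propto\prod_{\{i,j\}:\,i\sim j}K(v_i,v_j)\prod_i\rho_{y_i}(dv_i).
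\ee
It is also monotone: with the same Brownian motions, larger initial voltages and
larger inputs $y_i(t)$ give larger solutions.

\subsection{The graph of the network}

\begin{ex}
The \emph{ring} has vertex set $\mathbb Z/n\mathbb Z$, with $i$ joined to
$i\pm1$ and $i\pm2$.
\end{ex}

\begin{ex}
The \emph{random network} is a uniformly chosen $d$-regular graph on $n$
vertices, where $d\ge3$ is fixed and $dn$ is even. We write $k=d-1$.
\end{ex}

There are sets $\mathcal G_n$ of $d$-regular graphs, with probability tending to
one, on which the following properties hold uniformly as $n\to\infty$
(see \cite{Fr} and \cite[Theorem 4.16]{HLW} for the last two).
\begin{description}
\item[(G1)] For every $R$, all but $o(n)$ balls of radius $R$ are trees.
\item[(G2)] The algebraic connectivity is bounded away from zero.
\item[(G3)] For every $\eta>0$ there is $\alpha>0$ such that, for large $n$,
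each set $A$ of at most $\alpha n$ vertices spans at most $(1+\eta)|A|$ edges.
\end{description}
We also require (\ref{first}) below, which holds with probability tending to one
by Lemma~\ref{annealed}.

\subsection{The equation for the mean current}\label{treeeq}

For $s\in C(I)$, let $S$ be a primitive of $2s/\sigma^2$. Consider the
probability measure
$$
\pi_s(dv,dw)\propto e^{S(v)}K(v,w)e^{S(w)}\,dv\,dw .
$$
Denote its marginal by $p_s$, the mean of $p_s$ by $m(s)$, and the conditional
law of $w$ given $v$ by $P_s(v,dw)$. Set
$$
T(s)(v)=g\int(w-v)\,P_s(v,dw).
$$
This is the mean current that a cell clamped at $v$ receives from a neighbor
whose other currents sum to $s$. The \emph{tree equation} is
\be\label{tree}
s=f+y+k\,T(s),\qquad y\in\R .
\ee

The map $T$ is smooth, and its range is bounded in $C^1(I)$. Its derivative is
$$
DT(s)u\,(v)=\beta\int_I\cov_{P_s(v,\cdot)}(w,\mathbf 1_{w>x})\,u(x)\,dx .
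$$
On bounded sets of $s$, the kernel is comparable to $\dist(x,\partial I)$. Hence
\be\label{harnack}
T(s)(v)-T(s')(v)\asymp\int_I(s-s')(x)\dist(x,\partial I)\,dx
\qquad\text{for }s\ge s',
\ee
uniformly in $v$. The symbols $\lesssim$ and $\asymp$ denote inequalities up to
constant factors.

By the Krein--Rutman theorem, $DT(s)$ has a simple dominant eigenvalue
$\theta(s)$, with eigenfunction $e>0$ and positive eigenfunctional $\ell$. We
normalize $\ell(e)=1$. The operator $P_s$ is compact and nonnegative on
$L^2(p_s)$, because $K$ is positive definite. Also $(P_s\psi)'=DT(s)\psi'$. Thus,
on functions of mean zero, $P_s$ has an orthonormal eigenbasis
$\psi_1,\psi_2,\dots$ with eigenvalues
$\theta(s)=\theta_1>\theta_2\ge\dots\ge0$, and $\psi_1$ is strictly increasing.

Iterate the right side of (\ref{tree}), starting from $f+y\mp kg|I|$. By
monotonicity the iterates converge to the smallest and the largest solution,
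$s_-(y)$ and $s_+(y)$. Write $p_\pm(y)$ and $m_\pm(y)$ for their marginals and
means. The law $p_-(y)$ is also the limit of the law at the root of a large ball
of the tree whose boundary is clamped at $v_{\min}$.

The branch $s_-$ is increasing and left continuous. Where $k\theta(s_-(y))<1$,
the implicit function theorem and minimality show that it is smooth. At such a
point, and also where $k\theta=1$, the nearby solutions $(s,y)$ of (\ref{tree})
form a smooth curve; in the second case this uses $\ell(1)>0$. The $s$-component
of the tangent is $(1-kDT)^{-1}1$ or $e$, respectively, and is positive.
Therefore
\be\label{coordinate}
m(s)\text{ is a local coordinate on this curve.}
\ee
Here and below, every statement about the lower branch has a mirror image for
the upper branch.

\section{The transition to bursting}\label{results}

We consider two bifurcation diagrams. The first consists of one stable branch.
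\begin{description}
\item[(U)] For every $y$, equation (\ref{tree}) has a unique solution, and
$k\theta<1$ at this solution.
\end{description}
The second contains a hysteresis loop. We say that {\bf(B)} holds if there are
$y_1<y_2$ with the following properties.
\begin{description}
\item[(B1)] Equation (\ref{tree}) has one solution for $y\notin[y_1,y_2]$, and
exactly two at each of $y_1,y_2$.
\item[(B2)] $k\theta(s_-(y))<1$ for $y<y_2$, and $k\theta(s_+(y))<1$ for $y>y_1$.
\item[(B3)] The folds are nondegenerate: $k\theta=1$ at $s_-(y_2)$ and
$s_+(y_1)$, and $\ell(D^2T(e,e))$ is positive at the first and negative at the
second.
\item[(B4)] $a-m_-(y_2)-by_2>0>a-m_+(y_1)-by_1$.
\end{description}
Nothing is assumed about the other solutions inside $(y_1,y_2)$.

Under (B), define the \emph{bursting cycle} $(Y^*,V^*)$ by
$dY^*/d\tau=a-V^*-bY^*$ and the following rule. In the silent phase
$V^*=m_-(Y^*)$, and $Y^*$ rises from $y_1$ to $y_2$. In the active phase
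$V^*=m_+(Y^*)$, and $Y^*$ falls back. The period is
$$
\Pi=\int_{y_1}^{y_2}\Big(\frac1{a-m_-(y)-by}+\frac1{m_+(y)+by-a}\Big)dy .
$$

\begin{thm}\label{burst}
Assume (B). Fix $y_0<y_1$, and let $\tau_0$ be the time that the equation
$dY/d\tau=a-m_-(Y)-bY$ takes to go from $y_0$ to $y_1$. For every $\delta>0$
there are $\epsilon_0,c>0$ and $n_0$ with the following property. Let
$0<\epsilon<\epsilon_0$ and $n\ge n_0$, and take any graph in $\mathcal G_n$.
Start from $y_i(0)=y_0$ and arbitrary voltages. Then, with probability at least
$1-e^{-cn}$:
\begin{enumerate}
\item[(i)] $Q\le\delta$ for all $t\le e^{cn}$;
\item[(ii)] on each interval of slow time of length $1/\delta$ inside
$[\tau_0,\epsilon e^{cn}]$, there is a phase $\vartheta$ such that
$$
|Y(\tau)-Y^*(\tau+\vartheta)|\le\delta,\qquad
|V(\tau)-V^*(\tau+\vartheta)|\le\delta .
$$
The second inequality holds whenever $\tau+\vartheta$ is at distance more than
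$\delta$ from the jumps of $V^*$.
\end{enumerate}
\end{thm}

\begin{rem}
The constants $c$ and $n_0$ do not depend on $\epsilon$. Hence a network of
$C\ln(1/\epsilon)$ cells, with $C>1/c$, already produces a number of regular
bursts that diverges as $\epsilon\to0$.
\end{rem}

\begin{cor}\label{infinite}
Assume (B), fix $\delta>0$, and let $\epsilon<\epsilon_0$. On the infinite
$d$-regular tree, start from $y_i=y_0$ and a common voltage. Then
$(\E y_i,\E v_i)$ satisfies (ii) on every interval of length $1/\delta$ in
$[\tau_0,\infty)$. In particular, for small $\epsilon$ the mean voltage
oscillates forever.
\end{cor}

Under (U), write $m(y)=m_\pm(y)$. For the ring, let $m(y)$ be the mean voltage
in the unique Gibbs measure of the infinite chain with $y_i\equiv y$. In both
cases $m$ is continuous and increasing, so $a=m(y)+by$ has one root $y_*$.

\begin{thm}\label{rest}
Consider either a graph in $\mathcal G_n$ under (U), or the ring with arbitrary
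$f,g,\sigma$. Start from $y_i(0)=y_0\in\R$ and arbitrary voltages. For every
$\delta>0$ there are $\epsilon_0,c,\tau_1>0$ such that, for
$0<\epsilon<\epsilon_0$ and large $n$, with probability at least $1-e^{-cn}$,
$$
|V(t)-m(y_*)|\le\delta\qquad\text{for }\tau_1/\epsilon\le t\le e^{cn}.
$$
\end{thm}

\begin{thm}\label{cubic}
Let $f(v)=v-v^3$, $I=[-2,2]$, $a=0$ and $b>0$. Fix $d\ge3$ and
$B>\frac14\ln\frac d{d-2}$. For every sufficiently small $\sigma$ there is
$g_c(\sigma)$ such that (U) holds for $0<g<g_c$ and (B) holds for
$g_c<g\le B\sigma^2$. Moreover,
$$
g_c(\sigma)=\frac{\sigma^2}4\Big(\ln\frac d{d-2}+o(1)\Big)
\qquad\text{as }\sigma\to0 .
$$
\end{thm}

For these cells, a large random network of degree four starts to burst at
$g\approx\frac14\sigma^2\ln2$. The ring has the same number of edges and does
not burst at any $g$.

\section{The fast subsystem}\label{fast}

\subsection{Local equilibria}

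The \emph{empirical law} of a configuration $(y,v)$ is the law of its
neighborhood seen from a uniformly chosen vertex. We metrize local weak
convergence. By (G1), limits of empirical laws on graphs in $\mathcal G_n$ are
automorphism-invariant laws on the $d$-regular tree (cf.\ \cite{BS}). Call such a
limit \emph{admissible} if, given $y$, the voltages form a Gibbs measure for
(\ref{gibbs}). The set $\mathcal K$ of admissible laws is compact, and
$V,Y,Q,\Xi$ are continuous functions on it.

Let $u_i$ be a bounded equivariant measurable function of $(y,v)$, and let $A$ be
an equivariant random set determined by $(y,v)$. Approximate $u_i$ by local
continuous functions, and $A$ by local continuity sets. Then (G2) and (G3) give,
for every admissible law and $i\sim j$,
\begin{gather}
\var u_i\lesssim\E(u_i-u_j)^2,\label{gap}\\
\tfrac d2\,\P(i,j\in A)\le(1+\eta)\,\P(i\in A)
\qquad\text{if }\P(i\in A)<\alpha(\eta).\label{forest}
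\end{gather}

Condition on $y$ and on the voltages outside a ball, and let the ball grow. By
backward martingale convergence, the conditional laws of $v_i$ and of
$(v_i,v_j)$ converge almost surely. Denote the limits by $p_i$ and $\pi_{ij}$.
In a finite ball, these laws are computed by integrating out one subtree at a
time. The resulting currents lie in a compact subset of $C(I)$. Passing to the
limit, we obtain equivariant currents $s_{ij}$ such that
\begin{gather}
s_{ij}=f+y_i+\sum_{l\sim i,\ l\ne j}T(s_{li}),\label{rec}\\
\pi_{ij}(dv,dw)\propto e^{S_{ij}(v)}K(v,w)e^{S_{ji}(w)}\,dv\,dw .\notag
\end{gather}
Iterating (\ref{rec}) a large fixed number of times gives the following fact. If
$Q\to0$ and $Y\to y_\infty$ along a sequence of admissible laws, then
\be\label{order}
s_-(y_\infty)-o(1)\le s_{ij}\le s_+(y_\infty)+o(1)\qquad\text{in probability.}
\ee
In particular, $m_-(Y)\le V\le m_+(Y)$ when $Q=0$.

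The next lemma adapts the superexponential estimate used for hydrodynamic limits
\cite{KL}.

\begin{lem}\label{average}
For every $\eta>0$ there is $t_*$ with the following property. For small
$\epsilon$, large $n$ and any initial state, with probability at least
$1-e^{-n}$ the empirical law spends time at most $\eta t_*$ during $[0,t_*]$ at
distance more than $\eta$ from $\mathcal K$.
\end{lem}

\begin{proof}
Freezing $y$ changes every coordinate by at most $C\epsilon e^{Ct_*}$ on
$[0,t_*]$. We may therefore take $\epsilon=0$.

Let $u_i$ be a local continuous function of the configuration around $i$. Let
$\mu_i$ denote conditional expectation over $v_i$ under (\ref{gibbs}), and put
$G=n^{-1}\sum_i(u_i-\mu_iu_i)$. Single-site conditional laws determine the Gibbs
property \cite{Ge}. By compactness, it suffices to show that the time average of
$G^2$ is small for finitely many choices of $u$.

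Let $\mathcal E=\sum_i\mathcal E_i$ be the Dirichlet form of (\ref{v}), and let
$\mu(\phi^2)=1$. Changing one voltage changes $G$ by $O(1/n)$. The Poincar\'e
inequality on $I$ therefore gives
$$
\mu(nG^2\phi^2)\le C+C\sum_i\mu\big|\phi^2-(\mu_i\phi)^2\big|
\le C+C\sqrt{n\mathcal E(\phi)} .
$$
Thus the spectrum of the generator plus $\lambda nG^2$ lies below
$C\lambda+C\lambda^2n$. At time $1$ the law of $v$ has a density with
$L^2(\mu)$-norm at most $e^{Cn}$, by Girsanov's formula relative to independent
reflected Brownian motions. The Feynman--Kac formula yields
$$
\P\Big(\int_1^{t_*}G^2dt\ge\eta't_*\Big)
\le\exp\big\{Cn+t_*(C\lambda+C\lambda^2n-\lambda\eta'n)\big\}.
$$
Choose $\lambda$ small and then $t_*$ large.
\end{proof}

\subsection{The folds}

A tree can carry many inhomogeneous Gibbs measures, and one of them might stop a
jump. At a fold, none of them is admissible.

\begin{lem}\label{fold}
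Assume (B). An admissible law with $y_i\equiv y_2$ has $V=m_-(y_2)$ or
$V=m_+(y_2)$.
\end{lem}

\begin{proof}
Write $s=s_-(y_2)$ and $u_{ij}=s_{ij}-s\ge0$. Set
$$
z_{ij}=\ell(u_{ij}),\qquad \hat z_{ij}=k\,\ell\big(T(s+u_{ij})-T(s)\big).
$$
Call the $k$ directed edges $li$ in (\ref{rec}) the predecessors of $ij$. Then
$z_{ij}$ is the average of $\hat z$ over the predecessors.
\begin{enumerate}
\item
By (\ref{harnack}) and (\ref{rec}),
$$
\min u_{ij}\asymp\max u_{ij}\asymp z_{ij}\asymp\hat z_{ij},
\qquad z_{li}\lesssim z_{ij}.
$$
Let $\bar u$ be the average of $u$ over the $k^R$ predecessors of generation
$R$. Linearizing $R$ times gives $u_{ij}=(kDT(s))^R\bar u+O_R(z_{ij}^2)$. Here
$\max\bar u\lesssim\ell(\bar u)=z_{ij}+O_R(z_{ij}^2)$. Since
$(kDT(s))^R\to e\otimes\ell$ in norm, $u_{ij}=z_{ij}e+o(z_{ij})$ as
$z_{ij}\to0$. Consequently
$$
\hat z_{ij}=z_{ij}+\tfrac k2\,\ell(D^2T(e,e))\,z_{ij}^2+o(z_{ij}^2).
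$$
\item
By (B3), $\hat z>z$ for small positive $z$. Since also $\hat z\gtrsim z$, there
is $\kappa>0$ such that $\min(\hat z,\kappa)\ge\min(z,\kappa)$ always, with
strict inequality for $0<z<\kappa$. On the other hand, concavity and invariance
give $\E\min(z,\kappa)\ge\E\min(\hat z,\kappa)$. Hence $z\notin(0,\kappa)$
almost surely.
\item
If $z_{ij}=0$, then $z_{li}=0$ for each predecessor. These two events have equal
probabilities, so they coincide almost surely. For $d\ge3$, any two directed
edges are linked by a chain of predecessors and successors. Thus $z$ vanishes
everywhere or is at least $\kappa$ everywhere. By (\ref{gap}), one of these
alternatives has probability one. The first gives $V=m_-(y_2)$.
\item
Consider the second. By (B3) and the Fredholm alternative, there is $w$ for
which $(kDT(s)-1)w+\frac k2D^2T(e,e)$ is a positive constant. For small
$\alpha>0$, the function $s+\alpha e+\alpha^2w$ is then a subsolution of
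(\ref{tree}). It lies strictly above $s$ and below all $s_{ij}$. Its iterates
stay below the $s_{ij}$ and increase to a solution of (\ref{tree}). By (B1) that
solution is $s_+(y_2)$. Hence $V=m_+(y_2)$.\qedhere
\end{enumerate}
\end{proof}

\section{Synchronization of the slow variables}\label{slow}

By (\ref{moments}), the variance $Q$ contracts when $\Xi\ge-bQ/2$. A small $Q$
allows a few cells to be far from the mean, so linearization alone cannot prove
this inequality. We treat those cells with (\ref{forest}) and linearize on the
others.

\begin{lem}\label{sync}
Consider admissible laws with $Q\to0$, $Y\to y_\infty$ and $V\to m_-(y_\infty)$.
Suppose either that $k\theta(s_-(y_\infty))<1$, or that (B) holds and
$y_\infty=y_2$. Then $\Xi\ge-o(1)\,Q$. In the first case, if $Q=0$ along the
sequence, then eventually $V=m_-(Y)$.
\end{lem}

\begin{proof}
By (\ref{coordinate}), there is a solution $(\bar s,\bar y)$ of (\ref{tree})
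with $m(\bar s)=V$ that converges to $(s_-(y_\infty),y_\infty)$. Let
$p,\pi,P,\psi_r,\theta_r$ be the objects of \S\ref{treeeq} for $\bar s$. Write
$\|\cdot\|$ for the standard deviation under $p$.
\begin{enumerate}
\item\emph{An identity.}
Put $J(q)=\int\ln(dq/dp)\,d(q-p)$ and $J_i=J(p_i)$. Let $J_{ij}$ be the same
symmetrized relative entropy of $\pi_{ij}$ and $\pi$. Put
$\Delta_{ij}=S_{ij}-\bar S$ and $\Delta_i=\ln(dp_i/dp)$. Up to additive
constants, (\ref{rec}) says
\be\label{delta}
\Delta_i-\Delta_{ij}=\ln Pe^{\Delta_{ji}},\qquad
\Delta_i-\sum_{j\sim i}(\Delta_i-\Delta_{ij})=\frac2{\sigma^2}(y_i-\bar y)\,v .
\ee
Also $J_{ij}=\int\Delta_{ij}\,d(p_i-p)+\int\Delta_{ji}\,d(p_j-p)$. Integrate the
second equation in (\ref{delta}) against $p_i-p$ and take expectations. Since
$p$ has mean $V$, we obtain
\be\label{identity}
\frac2{\sigma^2}\,\Xi=\frac d2\E J_{ij}-k\E J_i=\E J_i-\frac d2\E C_{ij},
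\qquad C_{ij}=J_i+J_j-J_{ij}.
\ee

All logarithmic densities here are uniformly Lipschitz. Hence
$J_i\asymp\|\Delta_i\|^2$, and a small divergence forces the corresponding
density to be uniformly close to one. The chain rule for relative entropy gives
\be\label{chain}
J_{ij}-J_j\asymp\|\Delta_{ij}\|^2 .
\ee
Let $\mathcal J=\E J_i$. By (\ref{order}), $p_i$ stochastically dominates
$p_-(y_\infty)$ up to a vanishing error. Its expected mean tends to
$m_-(y_\infty)$. Therefore $p_i\to p_-(y_\infty)$ in probability, and
$\mathcal J\to0$. The Cauchy--Schwarz inequality and
(\ref{delta})--(\ref{chain}) give
\be\label{apriori}
|\Xi|\lesssim\sqrt{\mathcal JQ},\qquad
\E(y_i-\bar y)^2\lesssim\E J_{ij}\lesssim\mathcal J+|\Xi| .
\ee
If $\mathcal J=0$, then $\Xi=0$ and $y_i\equiv\bar y$. In Steps 2--4 we assume
$\mathcal J>0$.

\item\emph{Two classes of cells.}
We have
$$
\int_0^\infty\E[J_i;\,J_i\le x<J_j]\,\frac{dx}x
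=\E\big[J_i\ln_+(J_j/J_i)\big]\le\mathcal J .
$$
Hence there is $x\in[\mathcal J^{1/2},\mathcal J^{1/4}]$ for which the set
$A=\{i:J_i>x\}$ satisfies
\be\label{split}
\P(i\in A)\to0,\qquad \E[J_i;\,i\notin A,\,j\in A]=o(\mathcal J).
\ee
Write the right side of (\ref{identity}) as $X_1+X_2$. The term $X_1$ collects
the vertices in $A$ and the edges that meet $A$.

\item\emph{The cells in $A$.}
Put
$$
R_{ij}=J_{ij}-\max(J_i,J_j)\ge0,\qquad R_i=\sum_{j\sim i}R_{ij}.
$$
Then $C_{ij}=\min(J_i,J_j)-R_{ij}$. Apply (\ref{forest}) to the sets
$A\cap\{J_i>u\}$ and integrate over $u>0$. This gives
$$
\tfrac d2\,\E[\min(J_i,J_j);\,i,j\in A]\le(1+o(1))\,\E[J_i;\,i\in A].
$$
With (\ref{split}), it follows that
\be\label{X1}
X_1\ge\tfrac12\E[R_i;\,i\in A]-o(\mathcal J).
\ee

We next show that $R_i$ controls $J_i$. Call $j\sim i$ a parent of $i$ if
$J_j\ge J_i$, and let $N_i$ be the number of parents. For a parent,
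(\ref{chain}) gives $\|\Delta_{ij}\|^2\lesssim R_i$. For any other neighbor it
gives $\|\Delta_{ji}\|^2\lesssim R_i$, and then
$\|\Delta_i-\Delta_{ij}\|^2\lesssim R_i$ by (\ref{delta}). The second equation in
(\ref{delta}) now yields
$$
(N_i-1)^2J_i\lesssim R_i+(y_i-\bar y)^2 .
$$

Suppose that $i$ has exactly one parent $j$. The conditional law of $v_i$ given
$v_j$ is $P$ tilted by $e^{\Delta_{ij}}$. The densities of $p_i$ and $p_jP$
therefore differ by $O(\sqrt{R_i})$ in $L^2$. For every $\eta>0$,
$$
J_i\le(1+\eta)J(p_jP)+C_\eta R_i .
$$
Since $P(v,\cdot)\ge cp$, convexity and data processing give
$J(p_jP)\le(1-c)J_j$. For small $J_j$, quadratic expansion gives
$J(p_jP)\le(\theta_1^2+\eta)J_j$. Moreover,
$d\theta_1^2\le d/k^2+o(1)\le\frac34+o(1)$. Fix $\eta$ small. There are then
constants $\lambda<1$ and $x_0>0$ such that $(1+\eta)J(p_jP)$ is always at most
$\lambda J_j$, and is at most $\frac4{5d}J_j$ when $J_j\le x_0/\lambda$.

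Choose $M$ with $\lambda^M\le\frac4{5d}$, and put $\omega(u)=u\max(1,u/x_0)^M$.
On the bounded range of $J$, this function is Lipschitz and comparable to $u$.
For every value of $N_i$ we have shown that
$$
\omega(J_i)\le\frac4{5d}\sum_{j\text{ parent of }i}\omega(J_j)
+C\big(R_i+(y_i-\bar y)^2\big).
$$
Parents of cells in $A$ lie in $A$. Take expectations on $\{i\in A\}$ and absorb
the sum into the left side. By (\ref{apriori}),
$$
\E[(y_i-\bar y)^2;\,i\in A]\le2Q+2(Y-\bar y)^2\,\P(i\in A)\le3Q+o(\mathcal J).
$$
Hence
\be\label{inA}
\E[J_i;\,i\in A]\lesssim\E[R_i;\,i\in A]+Q+o(\mathcal J).
\ee

\item\emph{The cells outside $A$.}
Expand $(dp_i/dp-1)\mathbf 1_{i\notin A}=\sum_ra_{ir}\psi_r$. For $i\notin A$,
we have $J_i=(1+o(1))\sum_ra_{ir}^2$. For $i,j\notin A$,
\be\label{projection}
J_{ij}\ge(1-o(1))\sum_r
\frac{a_{ir}^2+a_{jr}^2-2\theta_ra_{ir}a_{jr}}{1-\theta_r^2}.
\ee
Indeed, the sum is the squared norm of the projection of $d\pi_{ij}/d\pi-1$ onto
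the span of the functions $\psi_r(v),\psi_r(w)$ in $L^2(\pi)$. It is $O(x)$. If
$J_{ij}$ is smaller than this sum, then $J_{ij}$ is small, and it equals
$(1+o(1))$ times the squared norm of $d\pi_{ij}/d\pi-1$. This proves
(\ref{projection}).

Insert these estimates in $X_2$. By (\ref{split}), the resulting quadratic form
can be extended to the edges that meet $A$ at a cost $o(\mathcal J)$. We obtain
$$
X_2\ge\sum_r\left[\frac{1-k\theta_r}{1+\theta_r}\,\E a_{ir}^2
+\frac{d\theta_r}{2(1-\theta_r^2)}\,\E(a_{ir}-a_{jr})^2\right]-o(\mathcal J).
$$
This quadratic form is the Hessian of the Bethe free energy (cf.\ \cite{WF}).
The factors $1-k\theta_r$ are bounded below by a positive constant, except for
$r=1$ at the fold. There the factor tends to zero, but (\ref{gap}) controls
$\var a_{i1}$. The mean $\E a_{i1}$ is controlled by the choice $m(\bar s)=V$,
which gives
$$
\sum_r\cov_p(v,\psi_r)\,\E a_{ir}
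=-\E\Big[\int v\,d(p_i-p);\,i\in A\Big]=o(\sqrt{\mathcal J}).
$$
Since $\psi_1$ is strictly increasing, $\cov_p(v,\psi_1)$ stays away from zero.
Thus $(\E a_{i1})^2\lesssim\sum_{r\ge2}\E a_{ir}^2+o(\mathcal J)$. In both cases
\be\label{X2}
X_2\ge c\,\E[J_i;\,i\notin A]-o(\mathcal J).
\ee

\item\emph{Conclusion.}
Estimates (\ref{X1}), (\ref{inA}) and (\ref{X2}) give
$\mathcal J\lesssim|\Xi|+Q$. By (\ref{apriori}), $\mathcal J\lesssim Q$. Now
(\ref{X1}) and (\ref{X2}) give $\Xi\ge-o(\mathcal J)\ge-o(1)Q$.

If $Q=0$, then eventually $\mathcal J=0$, so $\bar y=Y$. Away from the fold,
local uniqueness gives $\bar s=s_-(Y)$, and hence $V=m_-(Y)$.\qedhere
\end{enumerate}
\end{proof}

Under (B), let $\mathcal Z_\delta$ be the set of pairs $(Y,V)$ for which
$$
Y\notin(y_1+\delta,y_2-\delta),\quad\text{or}\quad V\le m_-(Y)+\delta,
\quad\text{or}\quad V\ge m_+(Y)-\delta .
$$

\begin{cor}\label{contract}
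Under (B), there is $\delta_0>0$ such that $\Xi\ge-bQ/2$ for all admissible laws
with $Q\le\delta_0$ and $(Y,V)\in\mathcal Z_{\delta_0}$. Under (U), the same
holds without the condition on $(Y,V)$.
\end{cor}

\begin{proof}
Take counterexamples with $\delta_0\to0$ and a convergent subsequence. By
(\ref{order}) and Lemma~\ref{fold}, the limit of $(Y,V)$ lies on the lower branch
with $Y\le y_2$ or on the upper branch with $Y\ge y_1$. Under (U), it lies on the
only branch. This contradicts Lemma~\ref{sync}.
\end{proof}

\section{The mechanism of denoising}\label{denoise}

We now show that the silent state survives for an exponentially long time at
every $y<y_2$.

\subsection{The free energy barrier}

Equip the probability measures on $I$ with the Wasserstein distance $W_1$. For a
set $\mathcal A$ of such measures, let $Z_y(\mathcal A)$ be the integral of the
unnormalized weight (\ref{gibbs}), with $y_i\equiv y$, over the configurations
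with $n^{-1}\sum_i\delta_{v_i}\in\mathcal A$.

For a probability measure $p$, the equation
$$
\phi(v)=\int K(v,w)\,\phi(w)^{-1}p(dw)
$$
has a unique positive continuous solution $\phi_p$. Indeed, its right side is
homogeneous of degree $-1$ and contracts Hilbert's projective metric. The
functions $\ln\phi_p$ are bounded and equicontinuous, so $\phi_p$ is continuous
in $p$. The equation also shows that $\phi_p$ is a unit vector in the Hilbert
space $\mathcal H$ with reproducing kernel $K$, and that it is continuous in
that norm. With $\mathrm{Ent}$ denoting relative entropy, put
$$
\Phi_y(p)=d\int\ln\phi_p\,dp-\mathrm{Ent}(p\,|\,\rho_y).
$$
This function is upper semicontinuous.

\begin{lem}\label{annealed}
The sets $\mathcal G_n$ can be chosen so that, for all $y$ and all closed
$\mathcal A$, uniformly on $\mathcal G_n$,
\be\label{first}
\limsup_{n\to\infty}n^{-1}\ln Z_y(\mathcal A)\le\sup_{\mathcal A}\Phi_y .
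\ee
\end{lem}

\begin{proof}
Generate the graph by pairing $dn$ half-edges uniformly. It is simple with
probability bounded below, and it is then uniform. Fix voltages with empirical
measure $p$, and put $\tilde K(v,w)=K(v,w)/(\phi_p(v)\phi_p(w))$. Then
$$
\prod_{\rm edges}K=\prod_i\phi_p(v_i)^d\prod_{\rm edges}\tilde K,
\qquad \iint\tilde K\,dp\,dp=1 .
$$
Divide $I$ into $L$ equal intervals. Replace $\tilde K$ by its
$p\otimes p$-averages over products of these intervals. This changes the product
by a factor at most $e^{Cn/L}$.

For $dn/2$ independent pairs with law $p\otimes p$, the product of the averaged
kernel has mean one. With probability at least $(dn+1)^{-L}$, each interval
receives exactly its expected number of points. On that event, the pairs of
intervals have the same law as in the uniform pairing. Letting $L\to\infty$
slowly, we get $\E\prod\tilde K\le e^{o(n)}$ uniformly in $p$.

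Sanov's theorem and Varadhan's lemma now prove (\ref{first}) for
$\E Z_y(\mathcal A)$. Apply Markov's inequality to rational $y$ and a countable
base of closed balls, and diagonalize. Compactness, semicontinuity and Lipschitz
dependence on $y$ give the general statement.
\end{proof}

The next proof combines two known ideas. The first moment is linked to the
stability of tree recursions as in \cite{GSV}. The free energy is recovered by
integrating the mean as in \cite{DM}.

\begin{lem}\label{barrier}
Assume (B), and let $y<y_2$. Then $p_-(y)$ is a strict local maximum of $\Phi_y$.
Put $\Psi(y)=\Phi_y(p_-(y))$. For every small ball $\mathcal B$ centered at
$p_-(y)$,
\be\label{lower}
n^{-1}\ln Z_y(\mathcal B)\to\Psi(y)\qquad\text{uniformly on }\mathcal G_n .
\ee
\end{lem}

\begin{proof}
\begin{enumerate}
\item
Let $p^\phi$ be the probability measure proportional to $\phi^d\rho_y$. Then
$$
\Phi_y(p)=\ln\int\phi_p^d\,d\rho_y-\mathrm{Ent}(p\,|\,p^{\phi_p}).
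$$
Take $p=p_-(y)$ and $\phi=\phi_p$. Equation (\ref{tree}) says that $\ln\phi$ is a
primitive of $2T(s_-)/\sigma^2$ and that $p=p^\phi$. For $u\in\mathcal H$ we have
$\langle u,\phi\rangle_{\mathcal H}=\int(u/\phi)\,dp$. For small $u\perp\phi$ it
follows that
$$
\ln\int\frac{(\phi+u)^d}{\|\phi+u\|_{\mathcal H}^d}\,d\rho_y
-\ln\int\phi^d\,d\rho_y
=\frac d2\Big(k\int\frac{u^2}{\phi^2}\,dp-\|u\|_{\mathcal H}^2\Big)
+O(\|u\|_{\mathcal H}^3).
$$
The map $\iota u=u/\phi$ from $\mathcal H$ to $L^2(p)$ satisfies
$\iota\iota^*=P_{s_-}$. Hence
$\int u^2\phi^{-2}dp\le\theta\|u\|_{\mathcal H}^2$. By (B2), $\phi$ is a strict
local maximum on the unit sphere. Therefore $p_-(y)$ is a strict local maximum of
$\Phi_y$.

By semicontinuity, for each small $r$ there is $\gamma>0$ such that
\be\label{annulus}
\Phi_y(q)\le\Psi(y)-\gamma\qquad\text{if }r/4\le W_1(q,p_-(y))\le4r .
\ee
The constants are uniform on compact subsets of $(-\infty,y_2)$. Criticality of
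$\phi$ also gives $\Psi'(y)=2m_-(y)/\sigma^2$.

\item
Let $y<y_1$. By uniqueness and (G1), the empirical measure under (\ref{gibbs})
converges in probability to $p_-(y)$. So the derivative of the unrestricted free
energy $n^{-1}\ln Z_y$ tends to $\Psi'(y)$.

As $y\to-\infty$, the normalized measure $\rho_y$ concentrates at $v_{\min}$, and
$K(v_{\min},v_{\min})=1$. Both $n^{-1}\ln Z_y$ and $\Psi(y)$ therefore differ
from $\ln\rho_y(I)$ by $o(1)$. For the first this is uniform in $n$, by $K\le1$
and Jensen's inequality. Integration in $y$ proves (\ref{lower}) for $y<y_1$.

\item
Suppose that (\ref{lower}) holds at $y$. Keep the ball $\mathcal B$ of radius $r$
fixed, and let $y\le y'\le y+c\gamma$ with $c$ small. By (\ref{first}) and
(\ref{annulus}), the Gibbs measure at $y'$ conditioned on $\mathcal B$ gives
exponentially small mass to a neighborhood of $\partial\mathcal B$.

Resampling a bounded number of voltages moves the empirical measure by $O(1/n)$.
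The conditioned measure is thus asymptotically invariant under Gibbs resampling
in any ball of the graph of fixed radius. Comparison with the boundary condition
$v_{\min}$ shows that its mean voltage is at least $m_-(y')-o(1)$. Integration
gives
$$
\liminf n^{-1}\ln Z_{y'}(\mathcal B)\ge\Psi(y').
$$
For small $c$, the ball $\mathcal B$ lies in the neighborhood where $p_-(y')$ is
the only maximum of $\Phi_{y'}$. Together with (\ref{first}), this proves
(\ref{lower}) at $y'$. The step size is locally uniform, so every $y<y_2$ is
reached.\qedhere
\end{enumerate}
\end{proof}

\subsection{The exit time}

For a set $A$ of cells, let $\xi^A$ solve (\ref{v}) with $y_i\equiv y$ and with
the cells in $A$ clamped at $v_{\max}$. The other cells start at $v_{\min}$. All
these processes use the same Brownian motions.

\begin{lem}\label{exit}
Assume (B), and let $y<y_2$ and $\delta>0$. There are $\alpha,c>0$ such that the
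following holds for large $n$ with probability at least $1-e^{-cn}$. For all $A$
with $|A|\le\alpha n$ and all $t\le e^{cn}$, the mean of $\xi^A(t)$ is at most
$m_-(y)+\delta$.
\end{lem}

\begin{proof}
Choose $r<\delta$ and $\gamma$ as in (\ref{annulus}). Let $D(v)$ be the distance
from the empirical measure of $v$ to $p_-(y)$, and let $\mu^A$ be the reversible
measure of $\xi^A$. Clamping changes weights by factors at most $e^{C\alpha n}$
and changes $D$ by at most $C\alpha$. For small $\alpha$,
Lemmas~\ref{annealed} and \ref{barrier} give
$$
\mu^A(r/2\le D\le2r)\le e^{-\gamma n/2}\mu^A(D<r).
$$
For a stationary reversible diffusion, the probability of hitting a closed set
by time $t$ is at most $e\,(\mu(u^2)+t\mathcal E(u))$, for any Lipschitz $u$ that
equals one near the set. This is the variational formula for capacity
\cite{FOT}. Take for $u$ a cutoff function of $D$ that equals one near $r$ and
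vanishes outside $[r/2,2r]$.

It follows that the process started from $\mu^A(\cdot\,|\,D<r)$ reaches $D=r$ by
time $t$ with probability at most $C(1+t)e^{-\gamma n/2}$. This process dominates
$\xi^A$. For small $\alpha$ there are at most $e^{\gamma n/8}$ sets $A$, and a
union bound completes the proof.
\end{proof}

The estimate holds for all $A$ at once, so it applies to sets selected by the
dynamics. This lets us return to the full system.

\begin{lem}\label{trap}
Let $\delta>0$, and let $\mathcal Y$ be a compact interval on which $m_-$ is
continuous. There are $\eta,c,t_*>0$ such that the following holds for large $n$
with probability at least $1-e^{-cn}$. Whenever $t_*\le t_0\le t_1\le e^{cn}$ and
$$
Y(t_0)\in\mathcal Y,\qquad Q(t_0)\le\eta^2,\qquad \epsilon(t_1-t_0+t_*)\le\eta,
$$
we have:
\begin{enumerate}
\item[(a)] $V(t_0)\ge m_-(Y(t_0))-\delta$;
\item[(b)] if (B) holds, $\mathcal Y\subset(-\infty,y_2)$ and
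$V(t_0)\le m_-(Y(t_0))+\eta$, then $V(t_1)\le m_-(Y(t_0))+\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
By compactness, it suffices to treat $|Y(t_0)-y|\le\eta$ for a fixed
$y\in\mathcal Y$, with $m_-(y)$ in place of $m_-(Y(t_0))$. A bar denotes the
average over the cells.
\begin{enumerate}
\item
Fix $\delta'\in(0,\delta]$. Let $\zeta$ solve (\ref{v}) with $y_i\equiv y$,
starting from $v_{\min}$ at a time $t'$. Bound $\zeta_i$ below by the solution in
the ball of radius $R$ around $i$ with boundary clamped at $v_{\min}$. Choose $R$
large, then $t_*$ large, then $h>0$ small. If the ball is a tree, the infimum of
this lower bound over $[t'+t_*-h,t'+t_*]$ has expectation at least
$m_-(y)-\delta'/4$.

These bounded variables have a dependency graph of bounded degree. By (G1) and
Hoeffding's inequality, $\bar\zeta\ge m_-(y)-\delta'/2$ on that interval, except
with exponentially small probability. Take a union bound over the multiples $t'$
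of $h$ below $e^{cn}$.

\item
Choose $t'$ so that the interval contains $t_0$. On $[t',t_0]$ the average of
$|y_i-y|$ is $O(\eta)$. By Gronwall's inequality,
$\overline{(\zeta-v)_+}\le C\eta e^{Ct_*}\le\delta'/2$ at time $t_0$, if $\eta$
is small. This proves (a). Under the hypothesis of (b), it also gives
$\overline{(v-\zeta)_+}\le2\delta'$ at time $t_0$.

\item
For (b), first choose $y'\in(y,y_2)$ with $m_-(y')\le m_-(y)+\delta/2$. Take
$\alpha$ from Lemma~\ref{exit} for $y'$ and $\delta/2$. Choose $\kappa>0$ with
$\kappa(1+\max|f'|)<y'-y$, and use Steps 1 and 2 with
$\delta'\le\alpha\kappa/4$.

Let $A$ consist of the cells for which $v_i(t_0)>\zeta_i(t_0)+\kappa$, or for
which $y_i$ exceeds $y+\kappa$ during $[t_0,t_1]$. For small $\eta$ we have
$|A|\le\alpha n$. Start $\xi^A$, with input $y'$, at time $t'$. Then
$\xi^A\ge\zeta$, so $v\le\xi^A+\kappa$ at time $t_0$.

This inequality persists until $t_1$. At a point of contact outside $A$, the
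drift of $v_i$ is smaller than that of $\xi^A_i$, by the choice of $\kappa$.
Reflection can there only lower $v_i$ or raise $\xi^A_i$. Lemma~\ref{exit}, with
a union bound over $t'$, gives $V(t_1)\le m_-(y)+\delta+\kappa$. We may take
$\kappa\le\delta$, and $\delta$ was arbitrary, so (b) follows.\qedhere
\end{enumerate}
\end{proof}

\section{The slow dynamics}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{burst}]
Apply Lemma~\ref{average} on consecutive time windows, and apply
Lemma~\ref{trap} to both branches. With rational parameters, this gives a
countable list of estimates. Call a trajectory $N$-good if it satisfies the first
$N$ of them. For fixed $N$, small $\epsilon$ and large $n$, the trajectory is
$N$-good up to time $e^{cn}$ with probability at least $1-e^{-cn}$. The constant
$c$ does not depend on $\epsilon$. The rest of the proof is deterministic.

Put $\hat y=(y_1+y_2)/2$ and define the section
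$$
\Sigma=\{Y=\hat y,\ V\le m_-(\hat y)+\eta_0\},
$$
where $\eta_0$ is a small fixed number.
\begin{enumerate}
\item\emph{Limits with $Q=0$.}
Consider $N$-good trajectories with $N,n\to\infty$ and $\epsilon\to0$. Restrict
them to slow intervals of bounded length on which $\sup Q\to0$. Suppose that the
intervals begin at time zero or at a visit to $\Sigma$, and shift them to start
at zero.

Along a subsequence, $Y$ converges uniformly, and the measures
$d\tau\,\delta_{V(\tau)}(dV)$ converge to a measure $\Lambda$. By
Lemma~\ref{average}, each $(\tau,V)$ in the support of $\Lambda$ comes from an
admissible law with means $(Y(\tau),V)$ and $Q=0$. By (\ref{order}) and
Lemma~\ref{sync}, the value $m_-(Y)$ is isolated among such $V$, locally
uniformly for $Y<y_2$.

\item\emph{Motion along a branch.}
Suppose that the trajectories come close enough to the lower branch at a time
when $Y<y_2$. This happens on $\Sigma$ if $\eta_0$ is small. It also happens at
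arbitrarily small positive slow times after the initial time, because $y_0<y_1$.

By Lemma~\ref{trap}(b), they stay close for a positive slow time. By isolation,
$\Lambda$ is concentrated on $V=m_-(Y)$ during that time. We can then repeat the
argument, with a step that is locally uniform for $Y<y_2$. Thus the limit solves
$dY/d\tau=a-m_-(Y)-bY$ until it reaches $y_2$, which it does by (B4).
Lemma~\ref{trap} with arbitrarily small $\delta$ shows that $V\to m_-(Y)$ locally
uniformly in the interior of this phase.

\item\emph{The jump.}
Let $\tau_2$ be the time of arrival at $y_2$. By Lemma~\ref{fold} and compactness
of $\mathcal K$, the support of $\Lambda$ near $\tau_2$ lies close to the two
levels $m_\pm(y_2)$.

Suppose that it avoids the upper level on some interval to the right of
$\tau_2$. By (B4), $Y$ then increases past $y_2$. But for $Y>y_2$ the only
admissible mean is $m_+(Y)$, which is a contradiction. Hence the support meets
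the upper level at times arbitrarily close to $\tau_2$. Step 2, applied to the
upper branch, takes over from $\tau_2$. The jump at $y_1$ is treated in the same
way. Every limit therefore follows the bursting cycle, after the initial approach
from $y_0$ if there is one.

\item\emph{Iteration.}
Fix $\delta'>0$. Arguing by contradiction from Steps 1--3, we find $q>0$ and $N$
with the following property, for small $\epsilon$ and large $n$. Suppose that an
$N$-good trajectory is observed from time zero or from a visit to $\Sigma$. As
long as $Q\le q$, it follows the limit described above with precision $\delta'$
for a slow time $\tau_0+3\Pi+1/\delta$. For $V$, the $\delta'$-neighborhoods of
the starting time and of the jumps are excepted.

For small $\delta'$, the trajectory then meets $\Sigma$ in every cycle, so the
statement can be applied again. The resulting intervals overlap. Consequently,
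until $Q$ first reaches $q$, assertion (ii) holds and
$(Y,V)\in\mathcal Z_{\delta_0/2}$. We may assume $q<\min(\delta,\delta_0/2)$.

\item\emph{The variance stays small.}
Until $Q$ reaches $q$, Corollary~\ref{contract} gives $\Xi\ge-bQ/2-o_\eta(1)$
whenever the empirical law is within $\eta$ of $\mathcal K$. By
Lemma~\ref{average}, the other times occupy a fraction at most $\eta$ of each
window of length $t_*$. Since $\Xi$ is bounded and $Q(0)=0$, integration of
(\ref{moments}) gives
$$
Q\le o_\eta(1)+C\epsilon t_*,
$$
uniformly in time. Choose $\eta$ small, enlarge $N$ accordingly, and then take
$\epsilon$ small. The right side is below $q$, so $Q$ never reaches $q$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{infinite}]
Fix $\epsilon$ and $t$. The drift and the reflection map are Lipschitz. Picard
iteration shows that the influence on $(y_i(t),v_i(t))$ of cells beyond distance
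$R$ tends to zero as $R\to\infty$. By (G1) and independence of the Brownian
motions, $(Y(t),V(t))$ on $\mathcal G_n$ converges in probability to
$(\E y_i(t),\E v_i(t))$ on the tree. Let $n\to\infty$ in (ii), using a countable
dense set of times and compactness of the set of phases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rest}]
Assume (U). Corollary~\ref{contract} and Step 5 above keep $Q$ arbitrarily small.
Lemma~\ref{trap}(a) and its mirror image then keep $V$ arbitrarily close to
$m(Y)$ for $t\ge t_*$. Since $m$ is increasing and $b>0$, the first equation in
(\ref{moments}) brings $Y$ close to $y_*$ in a bounded slow time and keeps it
there.

For the ring, let $\mathcal K$ consist of the shift-invariant laws on the
infinite chain that are Gibbs given $y$. The proofs of Lemmas~\ref{average} and
\ref{trap}(a) apply unchanged. The interaction is one-dimensional, bounded and of
finite range. Boundary effects therefore decay exponentially, uniformly in
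bounded $y$. On a finite interval of cells, convexity of the logarithm of the
partition function gives
$$
\sum_i(y_i-Y)\big(\langle v_i\rangle_{y}-\langle v_i\rangle_{y\equiv Y}\big)\ge0 .
$$
Divide by the length, take expectations, and let the length grow. This gives
$\Xi\ge0$ on $\mathcal K$, which replaces Corollary~\ref{contract} in the
preceding paragraph.
\end{proof}

\section{Discussion}\label{discuss}

The rhythm in Theorem~\ref{burst} is a property of the network. Its silent and
active states solve (\ref{tree}), and its switching points depend on $g$,
$\sigma$ and $d$. The individual voltages go on fluctuating. Near the threshold
of Theorem~\ref{cubic}, the cycle is far from any trajectory of the noiseless
cell.

The proofs separate three roles of the topology. The local tree structure
determines the cycle and the threshold. Algebraic connectivity prevents different
parts of the network from switching separately at a fold. The sparsity of small
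subgraphs prevents small groups of cells from sustaining a state of their own.
The ring has no collective bistability at fixed noise and coupling. This gives a
rigorous counterpart, for the present cell model, of the contrast between random
and symmetric graphs observed in \cite{MZ}.

The fast subsystem considered here is scalar. Reversibility and monotonicity are
both used, so cells that spike during the active phase are not covered. We have
verified (B) and (U) only in the range of Theorem~\ref{cubic}, and the case
$g=g_c$ is not treated. For other cells they are conditions to be checked on
(\ref{tree}). Finally, Corollary~\ref{infinite} proves persistent oscillation,
but it does not construct an exactly periodic law.

\section*{Appendix A. The cubic cell}

We prove Theorem~\ref{cubic}. Put $h=2y/\sigma^2$ and $\chi=2(s-f)/\sigma^2$.
Equation (\ref{tree}) becomes
$$
\chi=h+k\mathcal T(\chi),\qquad \mathcal T(\chi)(v)=\beta\,\E(w-v),
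$$
where $w$ has law proportional to $K(v,w)\exp(\int_0^w\chi)\,\rho_0(dw)$. Here
$0<\beta\le2B$ and $|\mathcal T|\le8B$. All estimates below are uniform in
$\beta$.
\begin{enumerate}
\item\emph{Large $|h|$.}
The norm of $D\mathcal T$ on $C(I)$ is $\beta\sup_v\var w$. If $|\chi-h|\le8kB$,
this is at most a constant times the variance of the normalized measure $\rho_y$.
Take $h_0$ large and then $\sigma$ small. For $h\ge h_0$, that measure gives
arbitrarily small mass to $[-2,0.9]$. On $[0.9,2]$ it is strongly log-concave,
with variance $O(\sigma^2)$. By symmetry, $k\mathcal T$ is a contraction for all
$|h|\ge h_0$. For these $h$ the solution is unique and $k\theta<1$.

\item\emph{Reduction to one dimension.}
Let $x=\frac12\int_{-1}^1\chi$. If $|h|\le h_0$, then $|x|\le h_0+8kB$. As
$\sigma\to0$, the normalized measure $\rho_0$ tends to
$\frac12(\delta_{-1}+\delta_1)$. Therefore $\mathcal T$ converges to
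$$
\mathcal T_0(\chi)(v)=\beta\big(\tanh(x+\beta v)-v\big),
$$
with all derivatives in $\chi$ and $\beta$, uniformly on bounded sets. The limit
depends on $\chi$ only through $x$.

For fixed $x$ in the above range, the equation for $\chi-x$ is thus a
contraction. The solutions form a smooth curve $\chi(x)$, $h=H(x)$. The function
$H$ is odd, and it converges with all derivatives to
$$
H_0(x)=x-\frac k2\ln\frac{\cosh(x+\beta)}{\cosh(x-\beta)} .
$$
The same elimination in the linearized equation shows that $1-kD\mathcal T$ is
singular exactly when $H'=0$.

\item\emph{The shape of $H$.}
We have $H_0'(0)=1-k\tanh\beta$, $H_0'''(0)>0$, and $H_0''(x)>0$ for $x>0$. Put
$\beta_0=\operatorname{artanh}(1/k)=\frac12\ln\frac d{d-2}$, and take $\sigma$
small.

For $\beta\le\beta_0/2$, we have $H'>0$ everywhere. For
$\beta_0/2\le\beta\le2B$, oddness and smooth convergence give $H''(x)>0$ for
$x>0$, and $\partial_\beta H'(0)<0$. So $H'(0)$ changes sign at one value
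$\beta_c(\sigma)$, and $\beta_c(\sigma)\to\beta_0$. Set $g_c=\sigma^2\beta_c/2$.

\item\emph{Conditions (U) and (B1)--(B3).}
If $\beta<\beta_c$, then $H'>0$ and the solution is unique. The number $k\theta$
never equals one, and it is below one for large $|h|$. This proves (U).

If $\beta>\beta_c$, then $H$ has exactly two critical points $\pm x_*$, with
$x_*>0$. Put $y_2=-y_1=\sigma^2H(-x_*)/2$. Then (B1) holds. Since $x$ increases
with $\chi$, the branches $x\le-x_*$ and $x\ge x_*$ are $s_-$ and $s_+$. The
continuity argument just used gives (B2), and also $k\theta=1$ at the folds.

At a fold, $\chi'$ is a nonzero multiple of $e$. Differentiate the equation twice
along the curve and apply $\ell$. This gives
$$
k\,\ell\big(D^2\mathcal T(\chi',\chi')\big)=-H''\,\ell(1).
$$
Since $H''(-x_*)<0<H''(x_*)$, condition (B3) follows.

\item\emph{Condition (B4).}
The mean voltage along the curve is odd in $x$. It converges in $C^1$ to
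$$
\tanh\Big(x+\tfrac12\ln\frac{\cosh(x+\beta)}{\cosh(x-\beta)}\Big).
$$
Hence $-m_-(y_2)\ge cx_*$, while $y_2\le C\sigma^2x_*$. For small $\sigma$ we get
$-m_-(y_2)-by_2>0$. The other inequality follows by symmetry.\hfill$\square$
\end{enumerate}

\end{document}
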